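# No Effective Syntax for the First-Order Power of Message Passing with Global Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional message passing neural networks are a standard model for link prediction on knowledge graphs. Without global readout, the first-order classifiers they capture are described by a graded modal logic. With global readout, only partial descriptions are known, and the same problem for ordinary graph neural networks has been open since 2020. We settle both problems in the negative: no recursively enumerable set of first-order formulas defines exactly the first-order classifiers captured by these networks. From any enumerable set of first-order formulas that respect the Weisfeiler-Leman test of a fixed dimension, we compute a first-order classifier that the set misses. This classifier is captured by a constant-depth network with sum aggregation, sum readout, ReLU activation and integer weights. The result holds already for undirected graphs with one relation type and no features. Exact logics with decidable syntax and model checking do exist, but none of them can be translated effectively into first-order logic.

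## 1 Introduction

Graph neural networks (GNNs) compute representations of a graph by passing messages along its edges. A precise way to measure their power is to ask which classifiers definable in first-order logic (FO) they can compute on all graphs at once. For purely local networks, Barceló et al. [2] showed that the answer is graded modal logic. They left open the case of networks with *global readout*, in which every layer may also aggregate over the whole graph.

For link prediction, the corresponding theory is due to Huang, Romero, Ceylan and Barceló [11], who introduced *conditional message passing neural networks* (C-MPNNs). Their logical characterization has two parts. Without readout, the FO classifiers captured by C-MPNNs are those of a logic $\mathsf{rFO}^3_{\rm cnt}$ [11, Theorem 5.2]. With readout, C-MPNNs capture at least a larger logic $\mathsf{erFO}^3_{\rm cnt}$ [11, Theorem 5.3]. The second part has no converse, and the authors ask for more expressive logics captured by C-MPNNs [11, Appendix A.4].

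This paper determines how far that second part can be improved. We show that every lower bound of its kind can be strictly enlarged, and that an algorithm finds the enlargement. Hence no such bound is tight.

We make the following contributions:

- We prove that the FO classifiers captured by C-MPNNs with global readout have no recursively enumerable (r.e.) first-order syntax. The same holds for ordinary GNNs with readout, on directed and on undirected graphs.
- We show that the obstruction appears in constant-depth sum-ReLU networks. It persists in every stronger model bounded by a Weisfeiler-Leman test of fixed dimension.
- We deduce that these networks capture FO classifiers outside the $k$-variable counting logic $\mathsf C^k$, for every $k$. The separations in [6, 9] are the case $k=2$.
- We show that exact characterizations exist if effective translation into FO is not required, so this hypothesis of our theorem cannot be dropped.

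## 2 Related work and motivation

Barceló et al. [2] proved that GNNs with readout, called ACR-GNNs, capture all of $\mathsf C^2$ on undirected graphs, and asked whether they capture any other FO classifier. Hauke and Wałęga [9] showed that they do: being a linear order is an example, and it has an undirected encoding. Funk and Kojelis [6] obtained this separation with sum aggregation and ReLU. They also proved that graded modal logic with global counting is the exact answer when either the degree or the local aggregation is bounded, building on work of Cuenca Grau, Feng and Wałęga [5]. They state the unrestricted case as open. The papers [6, 9] are the closest to ours, and [12] is a recent survey. A different line of work compares GNNs with logics that have arithmetic and are not contained in FO [3, 7].

A separating example refutes one candidate logic and leaves open whether a larger one works. Undecidability does not settle the matter either: bisimulation invariance of FO formulas is undecidable, yet modal logic is a syntax for it. We therefore need an argument against all candidates at once. Questions of this type were raised for finite structures by Alechina and Gurevich [1], and Stolboushkin and Taitslin [15] proved a negative result for finite database queries.

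Our proof uses several known ideas. Degrees in a linear order serve as node identifiers in [9]. In [6], an order is encoded with two copies of each node and verified by an extremal count. Multiplication by means of readout appears in [3, 6], and [3] proves undecidability results for verifying networks. We also use the parity construction of Cai, Fürer and Immerman [4]. The new ingredient is a two-sided gadget that can be made symmetric exactly when a given polynomial has a zero, and whose symmetry is invisible to FO.

## 3 Background

### 3.1 Knowledge graphs and invariants

**Knowledge graphs.** Fix finite nonempty sets $R$ of relation types and $\mathcal C$ of pair colors. A *knowledge graph* $G=(V,E,R,\eta)$ has a finite nonempty node set $V$, facts $E\subseteq R\times V\times V$, and a coloring $\eta:V^2\to\mathcal C$. We write $\mathcal N_r(v)=\{w\mid r(w,v)\in E\}$.

**Plain graphs.** Fix $r_0\in R$ and colors $c_=,c_{\ne}\in\mathcal C$, distinct if $|\mathcal C|\ge2$. A knowledge graph is *plain* if $r_0$ is symmetric and irreflexive, all other relations are empty, and $\eta(u,v)$ is $c_=$ for $u=v$ and $c_{\neq}$ otherwise. Thus plain graphs are just undirected graphs without features.

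**Classifiers.** A *classifier* accepts or rejects each triple $(G,u,v)$ with $u,v\in V$. It is *logical* if it is defined by an FO formula $\varphi(x,y)$ over $R\cup\mathcal C$, with equality. Node classifiers and sentences are the cases in which one or both arguments are ignored.

**Invariance.** The logic $\mathsf C^k$ is FO with $k$ variables and counting quantifiers $\exists^{\ge N}$. For $k\ge2$, a classifier is *$k$-invariant* if it agrees on $(G,u,v)$ and $(G',u',v')$ whenever $G,G'$ are plain and the two triples satisfy the same $\mathsf C^k$ formulas. Equivalence in $\mathsf C^k$ corresponds to the $(k-1)$-dimensional Weisfeiler-Leman test [4].

### 3.2 Logics and games

**Logics.** A *logic* $\mathcal L$ is an r.e. set of strings, called formulas, each denoting a classifier, together with an algorithm that evaluates a given formula on a given triple. It is *effectively first-order* if an algorithm computes, from each $\psi\in\mathcal L$, a number $q$ such that $\psi$ is equivalent to some FO formula of quantifier rank at most $q$.

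Every r.e. set of FO formulas is effectively first-order. So is every logic with a computable translation into FO, including graded modal logic, $\mathsf{rFO}^3_{\rm cnt}$, $\mathsf{erFO}^3_{\rm cnt}$ and $\mathsf C^k$.

**Classical results.** We write $\equiv_q$ for agreement on all FO formulas of quantifier rank at most $q$. Our proofs rely on three facts.

**Fact 3.1** ([13, Chapter 3]). *Two structures over a finite relational vocabulary, possibly with distinguished elements, are $\equiv_q$-equivalent if and only if Duplicator wins the $q$-round Ehrenfeucht-Fraïssé game on them. Any two finite linear orders with at least $2^q$ elements each are $\equiv_q$-equivalent.*

In a round of the *bijective $k$-pebble game*, Spoiler lifts one of $k$ pebble pairs, Duplicator chooses a bijection between the two structures, and Spoiler places the pair on an element and its image.

**Fact 3.2** ([10]). *If, starting from $u\mapsto u'$ and $v\mapsto v'$, Duplicator can keep the pebbled map a partial isomorphism forever, then $(G,u,v)$ and $(G',u',v')$ satisfy the same $\mathsf C^k$ formulas.*

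**Fact 3.3** (Davis, Putnam, Robinson and Matiyasevich; see [14]). *There is a computable sequence $H_0,H_1,\dots$ of integer polynomials of degree at most $4$ such that $H_i$ has an integer zero if and only if the $i$-th Turing machine halts on input $i$.*

## 4 Conditional message passing neural networks

We use the model of [11]. The query relation is fixed and omitted from the notation. Given a source node $u$, a C-MPNN with $T$ layers computes

$$
\begin{aligned}
\mathbf h^{(0)}_{v|u}&=\mathrm{Init}(\eta(u,v)),\\
\mathbf h^{(t+1)}_{v|u}&=\mathrm{Upd}\Big(\mathbf h^{(f(t))}_{v|u},\ \mathrm{Agg}\{\!\!\{\mathrm{Msg}_r(\mathbf h^{(t)}_{w|u})\mid w\in\mathcal N_r(v),\,r\in R\}\!\!\},\ \mathrm{Read}\{\!\!\{\mathbf h^{(t)}_{w|u}\mid w\in V\}\!\!\}\Big).
\end{aligned}
$$

Here $f(t)\le t$ is a non-decreasing history function. The other functions are arbitrary and may depend on the layer. Requiring differentiability would change none of our results, since all networks we construct have integer features.

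The network accepts $(G,u,v)$ if the first coordinate of $\mathbf h^{(T)}_{v|u}$ is positive. It *captures* the classifier that it computes over all knowledge graphs.

**Simple networks.** A C-MPNN is *simple* if its initial features and parameters are integers and its layers have the form

$$
\mathbf h^{(t+1)}_{v|u}=\mathrm{ReLU}\Big(\mathbf W_0^{(t)}\mathbf h^{(t)}_{v|u}+\sum_{r\in R}\sum_{w\in\mathcal N_r(v)}\mathbf W_r^{(t)}\mathbf h^{(t)}_{w|u}+\mathbf W_1^{(t)}\sum_{w\in V}\mathbf h^{(t)}_{w|u}+\mathbf b^{(t)}\Big).
$$

**Variants.** A C-MPNN *with inverse relations* also receives messages along a reversed copy of each relation. A C-MPNN with constant initialization that uses only $r_0$ ignores the source, and is an *ACR-GNN* in the sense of [2].

We need the following standard upper bound, in a form that compares different graphs.

**Proposition 4.1.** *Every classifier captured by a C-MPNN, with or without inverse relations, is $3$-invariant. Every classifier captured by an ACR-GNN is $2$-invariant.*

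## 5 Characterizing the expressive power

### 5.1 Every effective logic misses a classifier

Our main result applies to any logic that respects a Weisfeiler-Leman test of fixed dimension, even if its formulas are not all captured by networks.

**Theorem 5.1.** *There is an absolute constant $T_0$ with the following property. Let $k\ge2$, and let $\mathcal L$ be an effectively first-order logic whose formulas are all $k$-invariant. Then there is an FO sentence $\varphi$ over the single relation $r_0$ such that:*

1. *$\varphi$ is captured, over all knowledge graphs, by a simple C-MPNN with at most $T_0$ layers that uses only $r_0$ and ignores its initial features.*
2. *Every formula of $\mathcal L$ disagrees with $\varphi$ on infinitely many plain graphs.*

*The sentence and the network can be computed from $k$ and the algorithms specifying $\mathcal L$. The assumptions on $\mathcal L$ need only hold over plain graphs.*

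The proof turns a polynomial $H$ into a gadget with two sides, each holding a vector of numbers. An FO sentence certifies that certain "charges" of the two sides add up to zero. If $H$ has no zero, the charges have opposite signs. A network can then tell the sides apart and verify the whole structure. If $H$ has a zero, some gadget has an automorphism exchanging its sides.

We use these gadgets as the edges of a Cai-Fürer-Immerman graph. A simple network detects the parity of that graph in the first case, and no $k$-invariant classifier does so in the second. Finally, we place the two sides so far apart that all large gadgets look alike at a given quantifier rank. Evaluating a formula of $\mathcal L$ on two computable graphs therefore shows whether it detects the parity for all large gadgets. If $\mathcal L$ missed nothing, we could enumerate the polynomials without zeros. The details are in Appendix A.2.

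### 5.2 Consequences for logical characterizations

**Corollary 5.2.** *The following statements hold:*

1. *Let $\mathcal F$ be a family of $k$-invariant classifiers, for some fixed $k$, that contains all classifiers captured by simple ACR-GNNs. No effectively first-order logic expresses exactly the logical classifiers in $\mathcal F$.*
2. *From any effectively first-order logic whose formulas are captured by C-MPNNs, one can compute a strictly more expressive logic with the same properties.*
3. *For every $k\ge2$, a simple ACR-GNN with at most $T_0$ layers captures an FO sentence that is not expressible in $\mathsf C^k$, even over plain graphs.*

By Proposition 4.1, item (1) covers C-MPNNs, C-MPNNs with inverse relations, ACR-GNNs, and the simple versions of all three. It also covers the family of all $k$-invariant classifiers, and any recurrent or higher-order extension of ACR-GNNs bounded by a fixed Weisfeiler-Leman dimension.

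Since $\mathcal L$ is only examined on plain graphs, item (1) remains true if all inputs are undirected. It also remains true with node features, by giving every node of a plain graph the same feature. This answers the characterization problem of [2, 6].

Item (2) answers the question of [11], for $\mathsf{erFO}^3_{\rm cnt}$ and for every effectively first-order logic that might replace it.

### 5.3 Exact logics and their cost

One may ask whether the effective bound on quantifier rank is needed in Theorem 5.1. It is.

**Theorem 5.3.** *Let $\mathcal M$ be the class of all C-MPNNs or the class of simple C-MPNNs. Then:*

1. *Some logic with a decidable set of formulas expresses exactly the logical classifiers captured by $\mathcal M$.*
2. *For every logic that expresses exactly these classifiers, the least quantifier rank of an FO formula equivalent to $\psi$ has no computable upper bound in terms of $\psi$.*

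For item (1), we switch a formula off at the first graph size at which it fails to behave like a network. This device is familiar from the search for a logic for polynomial time [8]. Item (2) shows that every exact logic, however it is designed, is non-recursively more succinct than FO.

## 6 Outlook and limitations

Global readout changes the nature of the characterization problem. Local message passing is described, within FO, by a short grammar. With readout, no enumerable fragment of FO suffices.

Our classifiers are graph-level properties, like those of [6, 9], and they are built for the proof rather than for applications. They use unbounded degrees and exact integer arithmetic; by [6], unbounded degree is necessary for ACR-GNNs. We have not optimized $T_0$, and the least depth at which effective syntax is lost remains open. Our results also leave room for characterizing *all* classifiers of a network class by logics that go beyond FO.

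## A Proofs of technical statements

### A.1 Proof of Proposition 4.1

Fix a network and two plain graphs. Only finitely many feature vectors occur in them. We show by induction that, for each $t$ and each such vector $\mathbf c$, a $\mathsf C^3$ formula $\theta_{t,\mathbf c}(x,y)$ defines in both graphs the pairs $(u,v)$ with $\mathbf h^{(t)}_{v|u}=\mathbf c$.

For $t=0$, the feature depends only on whether $u=v$. The feature at layer $t+1$ is determined by $\mathbf h^{(f(t))}_{v|u}$ and, for each $\mathbf c$, by the numbers of nodes $z$ satisfying

$$\theta_{t,\mathbf c}(u,z)\wedge r_0(z,v)\qquad\text{and}\qquad\theta_{t,\mathbf c}(u,z).$$

Each combination of these data is expressible in $\mathsf C^3$, and finitely many combinations occur. This completes the induction.

Inverse relations add nothing on plain graphs. For an ACR-GNN the variable $x$ is never needed, so two variables suffice. ∎

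### A.2 Proof of Theorem 5.1

Fix $k\ge2$ and an integer polynomial $H$ of degree at most $4$ in $d$ variables. A *zero* always means an integer zero. We first construct gadgets, graphs and a sentence $\varphi_H$, all computably from $k$ and $H$. We choose $H$ at the end.

#### Balanced pairs

Put $n=2d+3$ and

$$D=H(\xi_1-\xi_2,\dots,\xi_{2d-1}-\xi_{2d})\cdot(2\xi_{2d+1}-2\xi_{2d+2}+1).$$

Write $D=P_0-Q_0$, where $P_0,Q_0\in\mathbb N[\xi_1,\dots,\xi_{n-1}]$ have degree at most $5$. Let $P=P_0+\xi_n$ and $Q=Q_0+\xi_n$.

A pair $(\mathbf a,\mathbf b)$ of vectors in $\mathbb N_{>0}^n$ is *balanced* if

$$P(\mathbf a)=Q(\mathbf b)\qquad\text{and}\qquad P(\mathbf b)=Q(\mathbf a).$$

It is *$N$-large* if all its entries are at least $N$.

**Lemma A.1.** *Let $N\ge1$.*

1. *An $N$-large balanced pair can be computed from $H$ and $N$.*
2. *If $H$ has a zero, there is an $N$-large balanced pair of the form $(\mathbf a,\mathbf a)$.*
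3. *If $H$ has no zero, every balanced pair satisfies $D(\mathbf a)=-D(\mathbf b)\ne0$.*

*Proof.* For (1), set the first $n-1$ entries of both vectors to $N$, except that $b_{2d+2}=N+1$. Then $D(\mathbf a)=H(\mathbf 0)=-D(\mathbf b)$, which gives

$$Q_0(\mathbf b)-P_0(\mathbf a)=P_0(\mathbf b)-Q_0(\mathbf a).$$

Choose $a_n,b_n\ge N$ with $a_n-b_n$ equal to this common value. Both balance equations follow.

For (2), write each coordinate of a zero as $a_{2i-1}-a_{2i}$ with both entries at least $N$, and set the remaining entries to $N$. Then $P(\mathbf a)-Q(\mathbf a)=D(\mathbf a)=0$.

For (3), balance gives $D(\mathbf a)=Q(\mathbf b)-P(\mathbf b)=-D(\mathbf b)$. The first factor of $D$ is nonzero by assumption, and the second is odd. ∎

#### Two-sided structures

Write $P=\mu_1+\dots+\mu_{\ell_0}$ and $Q=\mu_{\ell_0+1}+\dots+\mu_\ell$, where the $\mu_j$ are monomials with coefficient $1$ and may repeat. The *sorts* are the symbols $X_1,\dots,X_n,M_1,\dots,M_\ell,W$.

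Suppose that for each sort $A$ and each *side* $\sigma\in\{0,1\}$ we have a nonempty finite linear order $A^\sigma$, and that these sets are pairwise disjoint. With $\oplus$ denoting concatenation of orders, put

$$P^\sigma=M_1^\sigma\oplus\dots\oplus M_{\ell_0}^\sigma,\qquad Q^\sigma=M_{\ell_0+1}^\sigma\oplus\dots\oplus M_\ell^\sigma.$$

We consider two conditions on partial functions $\pi_1,\dots,\pi_5,g$, each required for both sides.

- **(B1)** For each monomial $\mu_j=\xi_{i_1}\cdots\xi_{i_m}$, the map $(\pi_1,\dots,\pi_m)$ restricts to an order isomorphism from $M_j^\sigma$ onto $X_{i_1}^\sigma\times\dots\times X_{i_m}^\sigma$, ordered lexicographically. For $m=0$ this means $|M_j^\sigma|=1$.
- **(B2)** The map $g$ restricts to an order isomorphism from $P^\sigma\oplus W^\sigma$ onto $W^\sigma\oplus Q^{1-\sigma}$.

Let $\mathbf a^\sigma=(|X_1^\sigma|,\dots,|X_n^\sigma|)$. Counting elements in (B1) and (B2), and cancelling $|W^\sigma|$, shows that

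$$|P^\sigma|-|Q^\sigma|=D(\mathbf a^\sigma)\quad\text{and}\quad(\mathbf a^0,\mathbf a^1)\text{ is balanced}.\tag{1}$$

Conversely, take a balanced pair $(\mathbf a^0,\mathbf a^1)$ and $L\ge2$. Let $B(\mathbf a^0,\mathbf a^1,L)$ be the structure with

$$|X_i^\sigma|=a_i^\sigma,\qquad |M_j^\sigma|=\mu_j(\mathbf a^\sigma),\qquad |W^\sigma|=(L-1)P(\mathbf a^\sigma),$$

whose functions are given by (B1) and (B2) and are undefined elsewhere. Its vocabulary consists of the sets $A^\sigma$, the order within each set, and the graphs of the functions.

Cut $W^\sigma$ into $L-1$ consecutive *blocks* of size $P(\mathbf a^\sigma)$. Then $g$ maps $P^\sigma$ onto the first block, each block onto the next, and the last block onto $Q^{1-\sigma}$. So $W^\sigma$ is a long wire between the two sides. The next lemma shows that FO cannot compare the sides across it.

**Lemma A.2.** *Let $q\ge1$ and $L=2^{q+1}$. If $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$ are $2^{5q}$-large balanced pairs, then $B(\mathbf a,\mathbf b,L)\equiv_q B(\mathbf a',\mathbf b',L)$.*

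*Proof.* Divide each structure into *levels*. Level $0$ is side $0$ without $W^0$, and level $L$ is side $1$ without $W^1$. For $0<i<L$, level $i$ consists of block $i$ of $W^0$ and block $L-i$ of $W^1$. The maps $\pi_l$ preserve levels, and $g$ changes the level by one. Call levels $0,\dots,L-1$ the *left part* and levels $1,\dots,L$ the *right part*.

We first give Duplicator a level-preserving strategy for $q$ rounds on the left parts. Each element of a left part receives a *kind* and a tuple of *coordinates*:

- An element of $X_i^0$ has kind $X_i$ and is its own coordinate.
- For $\alpha\in M_j^0$ and $0\le i<L$, consider $g^i(\alpha)$ if $j\le\ell_0$, and $g^{-i}(\alpha)$ if $j>\ell_0$. This element has kind $(j,i)$. Its coordinates are the projections of $\alpha$ from (B1).

This covers every element of the left part exactly once. The elements of one kind correspond bijectively to a product of at most five of the sets $X_1^0,\dots,X_n^0$. The kind determines the factors of this product, as well as the sort, side and level.

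The atomic relations between two elements are determined by their kinds and by the comparisons between coordinates of equal sort. Indeed, within a set $A^\sigma$, elements of different kinds are ordered according to their kinds, and elements of the same kind are ordered lexicographically. Equality and the graphs of $g$ and $\pi_l$ are given by kinds and equalities of coordinates. These rules are the same in both structures.

By Fact 3.1, Duplicator wins $5q$ rounds on each pair of corresponding orders $X_i^0$. She answers an element by the element of the same kind whose coordinates these strategies supply. This wins $q$ rounds on the left parts. Exchanging the sides gives a level-preserving winning strategy on the right parts.

To combine the strategies, Duplicator keeps two numbers $\lambda<\lambda'$, initially $0$ and $L$. Suppose Spoiler plays at level $i$.

- If $i\le(\lambda+\lambda')/2$, she answers by the left strategy and replaces $\lambda$ by $\max(\lambda,i)$.
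- Otherwise, she answers by the right strategy and replaces $\lambda'$ by $\min(\lambda',i)$.

Elements played in the left game have level at most $\lambda$, and those played in the right game have level at least $\lambda'$. Each round leaves at least half of the gap, so $\lambda'-\lambda\ge2$ throughout.

Hence an element of the left game and an element of the right game are distinct and are linked by no function. They are comparable only if both lie in the same $W^\sigma$, and then their levels determine their order. The union of the two partial isomorphisms is therefore a partial isomorphism. ∎

#### The graphs

Let $K$ be the complete graph on $\{1,\dots,k+1\}$. We use the following *labels*, identified with distinct integers that are at least $2$:

- $\mathsf{mid}_i$ for each vertex $i$ of $K$, and $\mathsf{port}_e$ for each edge $e$ of $K$;
- $A_e$ and $A_e^*$ for each sort $A$ and edge $e$, called the *element labels of $e$*;
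- $f'$ and $f''$ for each $f\in\{\pi_1,\dots,\pi_5,g,\mathsf{prev}\}$.

Let $B=B(\mathbf a,\mathbf b,L)$. For each edge $e$, build a separate undirected *gadget* $\Gamma_e$ as follows.

1. Take two *ports* $p_e^0,p_e^1$ with label $\mathsf{port}_e$.
2. For each $\alpha\in A^\sigma$, take nodes $\alpha$ and $\alpha^*$ with labels $A_e$ and $A_e^*$. Join both to $p_e^\sigma$.
3. For $\alpha,\gamma$ in the same set $A^\sigma$, join $\alpha$ to $\gamma^*$ if and only if $\gamma\le\alpha$.
4. Let $g$ and the $\pi_l$ act on the unstarred nodes as in $B$. If $\gamma$ immediately precedes $\alpha$ in $A^\sigma$, put $\mathsf{prev}(\alpha)=\gamma$ and $\mathsf{prev}(\gamma^*)=\alpha^*$. Whenever $f(v)=w$, add a path $v,v',v'',w$ whose new inner nodes have labels $f'$ and $f''$.

For $c\in\{0,1\}$, the plain graph $G_c(B)$ contains all these gadgets. It also has a *middle node* $(i,\beta)$ with label $\mathsf{mid}_i$ for each vertex $i$ of $K$ and each bit vector $\beta=(\beta_e)_{e\ni i}$ satisfying

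$$\sum_{e\ni i}\beta_e\equiv c\cdot[i=1]\pmod 2.$$

Here square brackets denote the truth value of a condition. The node $(i,\beta)$ is joined to $p_e^{\beta_e}$ for all $e\ni i$.

Finally, attach to every node as many new leaves, called *tags*, as its label specifies. The labels are recorded only by these tags.

The *core* is the labeled graph induced on the ports and middle nodes. It does not depend on $B$. We fix one edge $e_0$ and write $o=p_{e_0}^0$.

**Lemma A.3.** *If $B\equiv_{q+1}B'$, then $(G_c(B),o,o)\equiv_q(G_c(B'),o,o)$.*

*Proof.* Ports, middle nodes and their tags are common to both graphs. Duplicator answers each of them by itself.

Every other node has an *anchor* in the underlying structure. The nodes $\alpha,\alpha^*$ have anchor $\alpha$, the path nodes $v',v''$ have the anchor of $v$, and a tag has the anchor of its neighbor. A node is determined by its anchor and its role in the construction, and the finite list of roles does not depend on $B$.

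For given roles, existence, equality and adjacency of nodes are expressed by formulas of quantifier rank at most $1$ in the anchors. The same holds for adjacency to the common nodes. The one quantifier is needed only for $\mathsf{prev}$. Duplicator therefore wins $q$ rounds by keeping the role and following her $(q+1)$-round strategy on anchors. ∎

**Lemma A.4.** *If $B=B(\mathbf a,\mathbf a,L)$, then $(G_0(B),o,o)$ and $(G_1(B),o,o)$ satisfy the same $\mathsf C^k$ formulas.*

*Proof.* We follow the argument of [4]. Since the two sides are equal, each gadget, with its tags, has a label-preserving automorphism that swaps the sides and the ports. Let $U_i$ denote the middle nodes at $i$ together with their tags, in either graph.

For a bit vector $z$ indexed by the edges of $K$, call $i$ a *defect* if $\sum_{e\ni i}z_e\not\equiv[i=1]\pmod2$. Suppose $i$ is the only defect of $z$. Define $\Phi_z$ by swapping $\Gamma_e$ when $z_e=1$, fixing it when $z_e=0$, and mapping

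$$(j,\beta)\mapsto\big(j,(\beta_e+z_e\bmod 2)_{e\ni j}\big)\qquad\text{for }j\ne i.$$

Tags follow their nodes. Then $\Phi_z$ is an isomorphism from $G_0(B)-U_i$ onto $G_1(B)-U_i$.

Duplicator maintains a vector $z$ with a single defect $i$, such that $U_i$ is unpebbled and the pebbles agree with $\Phi_z$. Initially $z=0$ and $i=1$.

When Spoiler lifts a pair, at most $k-1$ pairs remain. The $k$ sets $U_j\cup\Gamma_{\{i,j\}}$, for $j\ne i$ and with tags included, are disjoint. Hence one of them is unpebbled. For this $j$, let $z'$ be $z$ with the bit at $\{i,j\}$ flipped. Its only defect is $j$, and $\Phi_{z'}$ agrees with $\Phi_z$ on the pebbles.

Duplicator plays the bijection that equals $\Phi_z$ outside $U_i$ and $\Phi_{z'}$ on $U_i$. She continues with $z'$ if Spoiler plays in $U_i$, and with $z$ otherwise. This preserves the invariant, and Fact 3.2 applies. ∎

#### The sentence

We now work in an arbitrary knowledge graph, where $r_0$ need not be symmetric. Write $\mathcal N=\mathcal N_{r_0}$. A node $v$ is a *tag* if $|\mathcal N(v)|=1$. The *label* of $v$ is the number of tags in $\mathcal N(v)$.

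For a function symbol $f$, we write $f(v)=w$ if all of the following hold:

- $\mathcal N(v)$ contains exactly one node $v'$ with label $f'$;
- $\mathcal N(v')$ contains exactly one node $v''$ with label $f''$;
- $w$ is the only node in $\mathcal N(v'')$ with an element label.

Each fixed label and each of these partial functions is FO-definable. In $G_c(B)$, the definitions recover the intended labels and the intended functions on element nodes.

Disjoint node sets $Y,Y^*$ form a *ladder* if, for some $h\ge1$, they have enumerations $y_1,\dots,y_h$ and $y_1^*,\dots,y_h^*$ with

$$y_j^*\in\mathcal N(y_i)\iff y_i\in\mathcal N(y_j^*)\iff i+j>h,$$

and with $\mathsf{prev}(y_i)=y_{i-1}$ and $\mathsf{prev}(y_i^*)=y_{i-1}^*$ for $i>1$.

For definable sets, this is an FO condition. We state that the edges between $Y$ and $Y^*$ are symmetric. We also state that each set is nonempty, and that the neighborhoods of its members in the other set are nonempty, pairwise distinct and linearly ordered by inclusion. This forces $|Y|=|Y^*|=h$ and neighborhood sizes $1,\dots,h$, which gives the displayed pattern. Inclusion of neighborhoods defines the two orders, so the condition on $\mathsf{prev}$ is FO as well.

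Let $\varphi_H$ be the conjunction of the following statements.

- **(F1)** For each $e$, exactly two nodes have label $\mathsf{port}_e$. Each node $v$ with an element label of $e$ has exactly one of them in $\mathcal N(v)$. For each such $v$ and each of the two ports $p$, we have $v\in\mathcal N(p)$ if and only if $p\in\mathcal N(v)$.
- **(F2)** For each port $p$ of each $e$, and each sort $A$, the sets $A^p$ and $A^{*p}$ of nodes in $\mathcal N(p)$ with labels $A_e$ and $A_e^*$ form a ladder.
- **(F3)** For each $e$, the sets $A^p$ with their ladder orders satisfy (B1) and (B2), the two ports of $e$ serving as the sides.
- **(F4)** The labeled directed graph induced by $r_0$ on the nodes with port or middle labels is isomorphic to the core of $G_0$.

All four statements are first-order.

**Lemma A.5.** *For every $B=B(\mathbf a,\mathbf b,L)$, we have $G_0(B)\models\varphi_H$ and $G_1(B)\not\models\varphi_H$.*

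*Proof.* The first claim holds by construction. For (F2), enumerate $A^\sigma$ in increasing order and its starred copy in decreasing order.

In the core of $G_0$, one can choose a port for each $e$ and a middle node for each $i$ so that the chosen middle nodes are adjacent only to chosen ports: take all bits to be zero. Such a choice in the core of $G_1$ would give bits $z_e$ with $\sum_{e\ni i}z_e\equiv[i=1]$ for all $i$. Summing over $i$ gives $0\equiv1\pmod 2$. So $G_1(B)$ violates (F4). ∎

#### The network

A *term* is an expression built from the constant $1$ by integer linear combinations and the three operations

$$\mathrm{ReLU}(t),\qquad(\Diamond t)(v)=\sum_{w\in\mathcal N(v)}t(w),\qquad(\Sigma t)(v)=\sum_{w\in V}t(w).$$

It assigns an integer to each node of each knowledge graph. Its *depth* is the nesting depth of these three operations. A term is *global* if it is constant on each graph. A *test* is a term with values in $\{0,1\}$, and we identify it with the set where it equals $1$.

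**Lemma A.6.** *The following statements hold:*

1. *A test of depth $m$ is captured by a simple C-MPNN with $m+1$ layers that uses only $r_0$ and ignores its initial features.*
2. *Comparisons of terms and Boolean combinations of tests are tests. The statements that a test holds at some node, or at all nodes, are global tests.*
3. *The product of a term with a global term, or with a test, is a term.*

*In (2) and (3), the resulting depth is bounded by a function of the largest depth of the arguments.*

*Proof.* For (1), let layer $j+1$ store $\mathrm{ReLU}(t)$ and $\mathrm{ReLU}(-t)$, whose difference is $t$, for all subterms $t$ of depth at most $j$. The first layer needs only biases. A subterm of depth at most $j+1$ is an integer combination of $1$ and of terms $\mathrm{ReLU}(s)$, $\Diamond s$ and $\Sigma s$, with $s$ of depth at most $j$. So one more simple layer computes the required values.

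For (2), all values are integers, so $[t>0]=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. Negation is $1-\chi$, and the conjunction of $m$ tests is $\mathrm{ReLU}(\chi_1+\dots+\chi_m-m+1)$. Disjunctive normal form gives any Boolean combination at constant extra depth. Existence is $[\Sigma\chi>0]$.

For (3), first let $s\ge0$ be global. Multiplication by $s$ commutes with linear combinations, ReLU, $\Diamond$ and $\Sigma$. So replacing every occurrence of the constant $1$ in $t$ by $s$ yields $st$. For a general global term, use $s=\mathrm{ReLU}(s)-\mathrm{ReLU}(-s)$.

If $\chi$ is a test and $t\ge0$, then $t\le\Sigma t$, and hence

$$\chi t=\mathrm{ReLU}\big(t-(\Sigma t)(1-\chi)\big).$$

For general $t$, split it into its positive and negative parts. ∎

**Lemma A.7.** *If $H$ has no zero, then $\varphi_H$ is equivalent, over all knowledge graphs, to a global test. The test is computable from $H$ and $k$, and its depth is bounded by an absolute constant.*

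*Proof.* We use Lemma A.6 throughout. The label of a node is the term $\Diamond[\Diamond1=1]$, so each label is a test. For a test $\chi$, write $|\chi|=\Sigma\chi$ and $\Diamond_\chi t=\Diamond(\chi t)$.

The statement that $f(v)$ is defined is a test, since it consists of three nested counting conditions. Where $f(v)$ is defined, $t(f(v))$ is the value at $v$ of the term

$$\Diamond_{f'}\Diamond_{f''}\Diamond_{\mathsf{el}}\,t,$$

where $\mathsf{el}$ tests for an element label.

Define the *charge* $\delta_e(v)$ as the number of nodes in $\mathcal N(v)$ with a label $(M_j)_e$ for $j\le\ell_0$, minus the number with such a label for $j>\ell_0$. This is a term. Hence the following condition is a global test.

- **(F0)** For each $e$, exactly two nodes have label $\mathsf{port}_e$, and $\delta_e$ is positive on one and negative on the other.

Since $H$ has no zero, (1) and Lemma A.1(3) show that $\varphi_H$ implies (F0). It therefore suffices to express the conjunction of (F0) to (F4). For each of (F1) to (F4), we give a global test that is equivalent to it whenever the preceding conditions hold.

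*Condition (F1).* By (F0), each individual port is singled out by a test, namely its label and the sign of its charge. For a port $p$ of $e$, let $O_p$ be the set of nodes $v$ with an element label of $e$ and $p\in\mathcal N(v)$. This is a test.

For the two ports $p,\bar p$ of $e$, check that $O_p$ and $O_{\bar p}$ partition the nodes with element labels of $e$. Then check, for both choices of $p$, that

$$|\mathcal N(p)\cap O_p|=|O_p|\qquad\text{and}\qquad|\mathcal N(p)\cap O_{\bar p}|=0.$$

This is (F1). The sets $A^p$ and $A^{*p}$ are now tests, being intersections of $O_p$ with labels.

*Condition (F2).* Let $Y=A^p$, $Y^*=A^{*p}$ and $h=|Y|$. Put

$$\rho=Y\cdot\Diamond Y^*+Y^*\cdot\Diamond Y.$$

On either set, $\rho$ counts the neighbors in the other set. Check that $|Y^*|=h\ge1$. In each of the two sets, check that some node has $\rho=h$. Also check that each node $v$ with $\rho(v)>1$ has $\mathsf{prev}(v)$ defined and in the same set, with $\rho(\mathsf{prev}(v))=\rho(v)-1$.

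Following $\mathsf{prev}$ from a node of value $h$ visits $h$ distinct nodes. So these checks force $\rho$ to map each of the two sets bijectively onto $\{1,\dots,h\}$.

Next check

$$6\sum_{v\in Y}\ \sum_{w\in\mathcal N(v)\cap Y^*}\rho(w)=h(h+1)(2h+1),\tag{2}$$

and the same equation with $Y$ and $Y^*$ exchanged. If $\rho(v)=i$, the inner sum has $i$ distinct summands from $\{1,\dots,h\}$. It is therefore at most $\sum_{j=h-i+1}^hj$, with equality exactly when $\mathcal N(v)\cap Y^*$ consists of the nodes with $\rho>h-i$.

These upper bounds add up to $\sum_{j=1}^hj^2=h(h+1)(2h+1)/6$. So (2) forces equality for every $v$. The two equations thus give a ladder in which $\rho$ is the position. Conversely, every ladder passes all the checks.

*Condition (F3).* Adding the terms $\rho$ of all ladders gives one term, again called $\rho$, for the position of a node in its set.

For (B1), check that $|M_j^p|=\prod_{l=1}^m|X_{i_l}^p|$. For each $v\in M_j^p$, check that $\pi_l(v)$ is defined and lies in $X_{i_l}^p$ for all $l\le m$, and that

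$$\rho(v)-1=\sum_{l=1}^m\big(\rho(\pi_l(v))-1\big)\prod_{l'=l+1}^m|X_{i_{l'}}^p|.$$

The right side is the position of $(\pi_1(v),\dots,\pi_m(v))$ in the lexicographic product, counted from zero. It is a term, because in each summand all factors but one are global.

For (B2), the position of a node in a concatenation of the sets is $\rho$ plus the sizes of the preceding sets. This is again a term. Check that $P^p\oplus W^p$ and $W^p\oplus Q^{\bar p}$ have equal size. Then check that $g$ is defined on all of the first, takes values there in the second, and preserves positions.

*Condition (F4).* Name the ports by their edges and signs. For each $i$ and each set $S$ of port names, consider the nodes $v$ with label $\mathsf{mid}_i$ such that the ports in $\mathcal N(v)$ are exactly those named in $S$. These nodes form a test. Check that each such test contains at most one node, as (F4) requires.

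The nodes with port or middle labels are now partitioned by a fixed finite list of tests, each containing at most one node. For $\chi,\chi'$ in this list, the global tests $[\Sigma\chi>0]$ and $[\Sigma(\chi'\cdot\Diamond\chi)>0]$ determine the induced labeled graph up to isomorphism. Hence (F4) is a Boolean combination of them.

Finally, $H$ and $k$ affect only integer constants, the lengths of linear and Boolean combinations, and the choice of at most five factors in each product. The depth is therefore bounded independently of $H$ and $k$. ∎

#### Completing the proof

Let $T_0$ be one more than the depth bound in Lemma A.7, and let $\mathcal L$ be as in the theorem.

Given $\psi\in\mathcal L$, compute its quantifier rank bound $q$, and set $L=2^{q+2}$ and $N=2^{5(q+1)}$. Take an $N$-large balanced pair $(\mathbf a,\mathbf b)$ for $H$, and let $B=B(\mathbf a,\mathbf b,L)$. Say that $\psi$ *certifies* $H$ if

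$$\psi\text{ accepts }(G_0(B),o,o)\quad\text{and rejects }(G_1(B),o,o).$$

By Lemma A.2, applied with $q+1$, and Lemma A.3, this does not depend on the chosen $N$-large balanced pair. By Lemma A.1(1), it can be decided from $\psi$ and $H$. Hence the set

$$\mathcal S=\{H\mid\text{some }\psi\in\mathcal L\text{ certifies }H\}$$

is recursively enumerable.

No polynomial in $\mathcal S$ has a zero. Indeed, if $H$ has a zero, Lemma A.1(2) lets us choose $\mathbf a=\mathbf b$. By Lemma A.4 and $k$-invariance, $\psi$ then agrees on the two triples and does not certify $H$.

Take the sequence $(H_i)$ from Fact 3.3. From $k$ and the algorithms for $\mathcal L$, compute the index $j$ of a machine that halts on input $i$ exactly when $H_i\in\mathcal S$. If this machine halted on input $j$, then $H_j$ would have a zero and belong to $\mathcal S$, which is impossible. So it does not halt on input $j$. Therefore $H=H_j$ has no zero and does not belong to $\mathcal S$.

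Put $\varphi=\varphi_H$. Item (1) of the theorem follows from Lemmas A.7 and A.6(1).

For item (2), let $\psi\in\mathcal L$. Since $\psi$ does not certify $H$, Lemma A.5 shows that $\psi$ disagrees with $\varphi$ on $G_0(B)$ or on $G_1(B)$, for every $N$-large balanced pair. By Lemma A.1(1), these graphs can be arbitrarily large.

Every construction above is effective, and the formulas of $\mathcal L$ were only used on plain graphs. ∎

### A.3 Proof of Corollary 5.2

The network of Theorem 5.1 ignores its initial features and uses only $r_0$, so it can be taken to be a simple ACR-GNN.

For item (1), a logic expressing exactly the logical classifiers in $\mathcal F$ has only $k$-invariant formulas. If it were effectively first-order, Theorem 5.1 would give a logical classifier in $\mathcal F$ that it does not express.

For item (2), the given logic is $3$-invariant by Proposition 4.1. Add to it the sentence computed by Theorem 5.1.

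For item (3), apply the theorem to $\mathcal L=\mathsf C^k$. ∎

### A.4 Proof of Theorem 5.3

Item (2) follows from Corollary 5.2(1). We prove item (1).

**Simple C-MPNNs.** The formulas are pairs $(\varphi,\mathcal A)$ of an FO formula and a simple C-MPNN. Such a pair accepts $(G,u,v)$ if $\varphi$ does and, in addition, $\varphi$ and $\mathcal A$ agree on all knowledge graphs with at most $|V|$ nodes. This is decidable.

If $\varphi$ and $\mathcal A$ always agree, the pair denotes $\varphi$. So every logical classifier captured by a simple C-MPNN is expressed.

Otherwise, let $n_0$ be the least size at which they disagree. The pair then denotes the FO classifier $\varphi\wedge(|V|<n_0)$, which equals $\mathcal A\wedge(|V|<n_0)$. A simple network captures this by running $\mathcal A$, computing $|V|$ by readout, and applying the comparisons and conjunction from Lemma A.6(2).

**Arbitrary C-MPNNs.** Add a readout to the test $\mathsf{rawl}_2$ of [11]. That is, put $\mathsf{col}^{(0)}=\eta$ and

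$$\mathsf{col}^{(t+1)}(u,v)=\Big(\mathsf{col}^{(t)}(u,v),\ \{\!\!\{(\mathsf{col}^{(t)}(u,w),r)\mid w\in\mathcal N_r(v),\,r\in R\}\!\!\},\ \{\!\!\{\mathsf{col}^{(t)}(u,w)\mid w\in V\}\!\!\}\Big).$$

These colors are finite nested objects, so they can be compared across graphs.

For $T\ge1$, a classifier is captured by a $T$-layer C-MPNN if and only if it is a function of $\mathsf{col}^{(T)}$. In one direction, induction shows that $\mathsf{col}^{(t)}(u,v)$ determines $\mathbf h^{(0)}_{v|u},\dots,\mathbf h^{(t)}_{v|u}$. In the other, there are only countably many colors. Let the initialization, messages, aggregation, readout and update return injective integer codes of the corresponding objects, and let the last update return the value of the classifier.

The formulas are now pairs $(\varphi,T)$ with $T\ge1$. Such a pair accepts $(G,u,v)$ if $\varphi$ does and, in addition, $\varphi$ is a function of $\mathsf{col}^{(T)}$ on the class of knowledge graphs with at most $|V|$ nodes. Again this is decidable.

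If the additional condition never fails, the pair denotes $\varphi$, which is captured. Every captured logical classifier arises in this way. If the condition first fails at size $n_0$, the pair denotes the FO classifier $\varphi\wedge(|V|<n_0)$. Since $\mathsf{col}^{(T)}$ determines $|V|$, this classifier is a function of $\mathsf{col}^{(T)}$, and so it is captured as well. ∎
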